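# AN ASYMPTOTICALLY SHARP THRESHOLD FOR ERASURE-ROBUST SAMPLING ON RANDOM GRAPHS OF POLYNOMIAL DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a graph signal of bandwidth $K$ after $\tau$ adversarial erasures requires at least $K+\tau$ samples. This paper shows that on random graphs essentially nothing more is needed. Fix $\alpha,\varepsilon>0$ and consider an Erdős–Rényi graph on $N$ nodes with edge probability between $N^{\alpha-1}$ and $1/2$. With high probability, *every* set of at least $K+\tau+\varepsilon N$ nodes determines every low-pass signal of bandwidth $K$ after *any* $\tau$ erasures. The noise amplification is bounded by a constant for the normalized Laplacian and the adjacency matrix, and by a power of $\log N$ for the combinatorial Laplacian. For the first two operators, with white signal and noise and $K\ge\varepsilon N$, we find the asymptotic worst-case mean-squared error in closed form, uniformly over the signal-to-noise ratio. We also show that, for $K\ge\varepsilon N$, constant amplification is impossible at degrees between $\log^2N$ and $N^{o(1)}$, and impossible for the combinatorial Laplacian.

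***Index Terms*—** Graph signal sampling, adversarial erasures, random graphs, uncertainty principles, eigenvector delocalization.

## 1. INTRODUCTION

A bandlimited graph signal is a combination of the $K$ lowest-frequency eigenvectors of a graph operator. Sampling theory asks which nodes must be observed to recover such a signal, and how much the recovery amplifies noise.

Güler, Jayawant, Avestimehr and Ortega [1], building on [2], posed a robust version of this problem: $k$ nodes are selected, and an adversary then erases $\tau$ of the samples. They proposed a greedy rule, bounded its performance relative to the unknown optimum, and tested it on random graphs. This leaves open how good the optimum is. Counting dimensions shows that recovery needs $k\ge K+\tau$. They observe that almost every set of $K$ samples suffices in the absence of noise. An adversary, however, sees the graph and chooses among exponentially many subsets, and one ill-conditioned subset defeats the design.

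Earlier results do not control all subsets near this threshold. Chen et al. [3] related graph sampling to frames that are maximally robust to erasures, and treated randomly chosen samples on Erdős–Rényi graphs. Puy et al. [4] showed that $O(K\log K)$ suitably distributed random samples suffice on any graph. Controlling all subsets amounts to an uncertainty principle [5]. For a *single* eigenvector this is no-gaps delocalization, initiated by Dekel, Lee and Linial [6] and established for broad classes of dense random matrices by Rudelson and Vershynin [7]. It does not exclude cancellation among many eigenvectors, and Rebrova and Salanevich [8] point out the need for results on submatrices of the eigenvector matrix. Emmrich [9] gave a Galois-theoretic condition under which all its minors are nonzero, without a bound on conditioning. Frames that stay well conditioned under erasures can be built from Gaussian matrices [10, 11], but in graph sampling the frame is imposed by the graph.

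In this work, we prove that the counting bound is asymptotically the only obstruction on random graphs of degree at least $N^\alpha$ and edge probability at most $1/2$. With high probability, all sets of at least $K+\varepsilon N$ nodes are stable sampling sets (Theorem 1). The stability bound is a constant for the normalized Laplacian and the adjacency matrix, and loses a power of $\log N$ for the combinatorial Laplacian. This extends no-gaps delocalization from one eigenvector to low-pass subspaces of asymptotically the largest possible dimension. The theorem also covers block models with boundedly many communities and comparable edge probabilities. There the set must contain $\varepsilon N$ nodes of each community, and the combinatorial Laplacian requires a balanced model.

For Erdős–Rényi graphs, the first two operators, white signal and noise, $K\ge\varepsilon N$ and $k\ge K+\tau+\varepsilon N$, we then solve the robust problem asymptotically (Theorem 2). At high signal-to-noise ratio (SNR) and noise variance $\sigma_n^2$, the optimal worst-case mean-squared error (MSE) is
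$$(1+o(1))\,\sigma_n^2\,\frac{K(N-K)}{k-\tau-K}.$$
This value comes from the MANOVA law, which is familiar for *random* subsets of frames [12]. Here it holds for all subsets at once. Proposition 1 shows that neither the degree assumption nor a logarithmic loss for the combinatorial Laplacian can be removed.

The main proof is a decoding argument. We hide a Gaussian vector in the graph by redrawing a vanishing fraction of the node pairs. The new graph carries only $O(N)$ bits about this vector. Yet if the old graph had a bandlimited signal that nearly vanished on $K+\varepsilon N$ nodes, the new graph would reveal far more.

In what follows, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\mathbf 1$ is the all-ones vector, and $x_{\mathcal A}$ is the restriction of $x$ to $\mathcal A$. Eigenvalues $\lambda_j(\cdot)$ are in increasing order. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, and $N$ is always large. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters.

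## 2. SYSTEM MODEL

Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1/2)$, $B\ge1$, and integers $m\ge1$ and $r>1/\alpha$. The node set $\mathcal V$, of size $N$, is divided into $m$ communities. Let $P=(p_{ij})$ be a symmetric $N\times N$ matrix whose entries, including the diagonal ones, depend only on the communities of $i$ and $j$. We assume that
$$d/N\le p_{ij}\le\min\{Bd/N,\,1/2\},\qquad d\ge N^\alpha. \tag{1}$$
The graph $\mathcal G$ contains each edge $\{i,j\}$, $i\ne j$, independently with probability $p_{ij}$. Put $d_i=\sum_jp_{ij}$, and call the model *balanced* if all $d_i$ are equal. The Erdős–Rényi graph is the balanced model with $m=1$ and $p_{ij}=p=d/N$.

Let $A$ be the adjacency matrix and $D$ the degree matrix. The graph Fourier basis $v_1,\dots,v_N$ is any orthonormal eigenbasis, in increasing order of eigenvalue, of one of
$$I-D^{-1/2}AD^{-1/2},\qquad -A,\qquad L=D-A.$$
We set $\theta=0$ for the first two operators and $\theta=1$ for $L$. **When $\theta=1$, the model is assumed to be balanced.**

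A signal is *$K$-bandlimited* if $x=\sum_{j\le K}\tilde x_jv_j$. Write $V_K=[v_1\cdots v_K]$, and let $Q_{\mathcal A}$ be the coordinate projector onto $\mathcal A\subseteq\mathcal V$. As in the MSE analysis of [1], let $\tilde x$ have covariance $\sigma_x^2I$, and let the samples carry independent additive noise with covariance $\sigma_n^2I$, both centered. The SNR is $\gamma=\sigma_x^2/\sigma_n^2$. The best linear reconstruction from the samples in $\mathcal A$ has error
$$\mathrm{MSE}(\mathcal A)=\sigma_x^2\,\mathrm{tr}(I+\gamma\Gamma_{\mathcal A})^{-1},\qquad \Gamma_{\mathcal A}=V_K^TQ_{\mathcal A}V_K. \tag{2}$$

## 3. PROBLEM FORMULATION

For the MSE criterion, the robust sampling problem of [1] is equivalent to
$$\mathrm{MSE}^*(k,\tau)=\min_{|\mathcal S|=k}\ \max_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|=k-\tau}\mathrm{MSE}(\mathcal A). \tag{3}$$
We study it by bounding $\Gamma_{\mathcal A}$ from below for all of the following sets simultaneously.

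**Definition 1.** *(Admissibility) A pair $(K,\mathcal A)$ with $K\ge1$ is admissible if $|\mathcal A|\ge K+\varepsilon N$ and $\mathcal A$ contains at least $\varepsilon N$ nodes of every community.*

The second condition is automatic for Erdős–Rényi graphs. Throughout, we write
$$\ell_j=\log(eN/j),\qquad \zeta=\tfrac1{10}\min\{\alpha-1/r,\ 1/r\},\qquad s_i=N^{i/r},\qquad s_*=s_{r-1}.$$
Since $r\ge2$, we have $s_*\ge\sqrt N$ and $\zeta\le1/20$. Also $s_*d/N\ge N^{10\zeta}$.

We first put the three operators in a common form. Let $\nu_{ij}=\sqrt{d_id_j/d}$ for the normalized Laplacian and $\nu_{ij}=\sqrt d$ otherwise, so that $\sqrt d\le\nu_{ij}\le B\sqrt d$. Define
$$W_{ij}=\frac{A_{ij}-p_{ij}}{\nu_{ij}}\ (i\ne j),\qquad W_{ii}=0,\qquad g=W\mathbf 1,\qquad H=\theta\,\mathrm{diag}(g)-W.$$
The same formulas define $H(\mathcal G')$ for any graph $\mathcal G'$ on $\mathcal V$. Let $T$ be, respectively,
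$$-\sqrt d\,D^{-1/2}AD^{-1/2},\qquad -A/\sqrt d,\qquad (L-d_1I)/\sqrt d.$$
Then $Tv_j=h_jv_j$ with $h_1\le\dots\le h_N$.

For a sufficiently large constant $C$, call $\mathcal G$ *typical* if:

- $\|W\|\le C$;
- $|D_{ii}-d_i|\le C\sqrt{d\log N}$ for all $i$;
- for all $j$, the $j$th largest of $|g_1|,\dots,|g_N|$ is at most $C\sqrt{\ell_j}$.

The graph is typical w.h.p. The first property follows from [15, Theorem 5.2], which gives $\|A-\mathbb EA\|\le C\sqrt d$ w.h.p. whenever $N\max p_{ij}\le Bd$ and $d\ge\log N$. The second is Chernoff's bound. For the third, Bernstein's inequality gives $|\sum_{i\in\mathcal J}g_i|\le Cj\sqrt{\ell_j}$ for a fixed set $\mathcal J$ of size $j$, except with probability $2e^{-3j\ell_j}$. There are at most $e^{j\ell_j}$ such sets. Take a union bound, and apply the result to the largest positive entries and to the most negative ones.

Let $\mathcal F$ be the space of signals that are constant on each community, and let $\bar P=(p_{ij}/\nu_{ij})$, whose range lies in $\mathcal F$. Direct substitution gives
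$$T=R\,(H-\bar P+E_0)\,R,\qquad \|E_0\|\le BN^{-1/2}. \tag{4}$$
Here $E_0$ is $(1-\theta)$ times the diagonal part of $\bar P$. The matrix $R$ is $\mathrm{diag}(\sqrt{d_i/D_{ii}})$ for the normalized Laplacian and $I$ otherwise. For a typical graph, $\|R-I\|\le C\sqrt{\log N/d}$. Hence (4) and Weyl's inequalities give, for all $y$ and all indices in range,
$$\mathrm{dist}(Ty-Hy,\mathcal F)\le N^{-\zeta}(\|y\|+\|Ty\|), \tag{5}$$
$$\lambda_{j-m}(H)-N^{-\zeta}\le h_j\le\lambda_{j+m}(H)+N^{-\zeta}, \tag{6}$$
$$-C\ell_j^{\theta/2}\le\lambda_j(H)\le C\ell_{N+1-j}^{\theta/2}. \tag{7}$$
For (5), multiply (4) on the left by $R^{-1}$. By (7), for each $\rho>0$ there is $M(\rho)\ge2$ such that at most $\rho N$ eigenvalues of $H$ lie outside $[-M(\rho)+1,M(\rho)-1]$.

**Definition 2.** *(Spread) The spread of $y$ at scale $s$ is $\Phi_s(y)=\sum_i\min\{y_i^2,1/s\}$.*

The function $\sqrt{\Phi_s}$ is subadditive, $1$-Lipschitz and nonincreasing in $s$.

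**Definition 3.** *(Flat vectors) Let $\mathcal U_0$ consist of the vectors $u\in N^{-1/2}\mathbb Z^N$ with $\|u\|\le2$ and $\|u\|_\infty\le2/\sqrt{s_*}$. Let $\mathcal U=\{u-\theta N^{-1}(\mathbf 1^Tu)\mathbf 1:u\in\mathcal U_0\}$.*

Every $u\in\mathcal U$ satisfies $\|u\|\le2$, $\|u\|_\infty\le4/\sqrt{s_*}$ and $\theta\mathbf 1^Tu=0$. Moreover, $|\mathcal U|\le\sum_{w\in\mathbb Z^N}e^{4N-\|w\|^2}\le e^{5N}$. For $0<a\le1$,
$$\Phi_{s_*}(y)\ge a\quad\Longrightarrow\quad\max_{u\in\mathcal U}u^Ty\ge a-2\theta|\mathbf 1^Ty|/\sqrt N. \tag{8}$$
To see this, clip the entries of $y$ at $\pm s_*^{-1/2}$, obtaining $w$ with $w^Ty\ge\|w\|^2\ge a$. Divide $w$ by $\max\{1,\|w\|\}$ and round its entries away from zero to $N^{-1/2}\mathbb Z$. The result lies in $\mathcal U_0$ and has inner product at least $a$ with $y$. Centering accounts for the last term in (8).

The first lemma says that a vector hidden in the graph cannot be decoded accurately. Its last step is the second-moment change of measure commonly used for spiked matrix models, as in [13].

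**Lemma 1.** *For every $\rho\in(0,1)$ there is $\eta_0(\rho)\in(0,1)$ with the following property. Assign to each graph $\mathcal G'$ on $\mathcal V$ a list $\mathcal Z(\mathcal G')$ of at most $e^{7N}$ subspaces of $\mathbb R^N$, each of codimension at least $\rho N$. Call $\mathcal G$ exposed if there is $u\in\mathcal U$ such that, for every pair $(z,\mathcal G')$ satisfying*
$$\|z\|\le2,\qquad\|H(\mathcal G')-H(\mathcal G)-zu^T-uz^T\|\le N^{-\zeta}, \tag{9}$$
*the vector $z$ is within distance $\eta_0$ of a member of $\mathcal Z(\mathcal G')$. Then the probability that $\mathcal G$ is typical and exposed is at most $e^{-N}$.*

*Proof.* Fix $u\in\mathcal U$, and draw $z\sim\mathcal N(0,I/N)$ independently of $\mathcal G$. Call $z$ regular if $\|z\|\le2$, $\|z\|_\infty\le\log N/\sqrt N$ and $|\mathbf 1^Tz|\le\log N$. This holds w.h.p. Put $\Delta=zu^T+uz^T$ and $q=N^{-3\zeta}$. For regular $z$,
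$$\nu_{ij}|\Delta_{ij}|\le\frac{8B\sqrt d\,\log N}{\sqrt{Ns_*}}\le8BN^{-5\zeta}(\log N)\,p_{ij}\le qp_{ij}.$$
Form $\mathcal G'$ by selecting each node pair independently with probability $q$, and redrawing it with edge probability $p_{ij}-\nu_{ij}\Delta_{ij}/q\in[0,2p_{ij}]$. For irregular $z$, let $\mathcal G'=\mathcal G$.

First condition on a typical $\mathcal G$ and a regular $z$. The new entry $W'_{ij}$ has mean $(1-q)W_{ij}-\Delta_{ij}$ for $i\ne j$. The diagonal entries of $\Delta$ and the entries of $\theta\Delta\mathbf 1=\theta(\mathbf 1^Tz)u$ are $O(N^{-1/4}\log N)$. Together with (7), this gives
$$\|\mathbb EH(\mathcal G')-H(\mathcal G)-\Delta\|=O(N^{-2\zeta}).$$
The fluctuation of $H(\mathcal G')$ about its mean is
$$\sum_{i<j}X_{ij}\big(\theta e_ie_i^T+\theta e_je_j^T-e_ie_j^T-e_je_i^T\big),$$
where $e_i$ are the coordinate vectors. The $X_{ij}$ are independent and centered, with $|X_{ij}|\le d^{-1/2}$ and variance at most $q(A_{ij}+2p_{ij})/d$. Thus each summand has norm at most $2d^{-1/2}$, and the sum of the expected squares has norm at most $Cq$. By the matrix Bernstein inequality [16], the fluctuation has norm $O(\sqrt{q\log N}+d^{-1/2}\log N)=o(N^{-\zeta})$ w.h.p. So (9) holds w.h.p., uniformly over typical $\mathcal G$ and regular $z$.

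Let $\mathcal E$ be the event that $z$ is regular and within $\eta_0$ of a member of $\mathcal Z(\mathcal G')$. We have shown that
$$\mathbb P(\mathcal G\text{ is typical and exposed by }u)\le2\,\mathbb P(\mathcal E).$$

Now condition only on a regular $z$. The edges of $\mathcal G'$ are then independent, with probabilities $p_{ij}-\nu_{ij}\Delta_{ij}$. The likelihood ratio of this law to the law of $\mathcal G$ has second moment
$$\prod_{i<j}\Big(1+\frac{\nu_{ij}^2\Delta_{ij}^2}{p_{ij}(1-p_{ij})}\Big)\le\exp(B^2N\|\Delta\|_F^2)\le e^{64B^2N}.$$
By Cauchy–Schwarz, $\mathbb P(\mathcal E)\le e^{32B^2N}\mathbb P_0(\mathcal E)^{1/2}$, where under $\mathbb P_0$ the graph $\mathcal G'$ has the law of $\mathcal G$ and is independent of $z$. The bound $\mathbb P(\chi_n^2\le t)\le(et/n)^{n/2}$ gives, when $e\eta_0^2\le\rho$,
$$\mathbb P_0(\mathcal E)\le e^{7N}(e\eta_0^2/\rho)^{\rho N/2}.$$
Summing over $u\in\mathcal U$ and taking $\eta_0$ small proves the lemma. □

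As a first application, we show that eigenvalues do not cluster.

**Lemma 2.** *For every $\rho\in(0,1)$ there is $\delta>0$ such that, w.h.p., every interval of length $\delta$ contains at most $\rho N$ eigenvalues of $H$.*

*Proof.* Let $\delta=\eta_0(\rho/2)/4$ and $M=M(\rho)$, and suppose that a typical graph violates the claim. Then more than $\rho N$ eigenvalues lie within $\delta$ of some $\lambda\in\delta\mathbb Z\cap[-M,M]$. Let $\mathcal Y$ be the intersection of $\mathbf 1^\perp$ with the span of their eigenvectors.

An extreme point of $\mathcal Y\cap[-1,1]^N$ has at least $\dim\mathcal Y\ge\rho N-1$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $y\in\mathcal Y$ with $\|y\|_\infty\le s_*^{-1/2}$. By (8), $u^Ty\ge1$ for some $u\in\mathcal U$.

Let $(z,\mathcal G')$ satisfy (9), and let $\Pi$ be the spectral projector of $H(\mathcal G')$ onto $[\lambda-2\delta,\lambda+2\delta]$. Its rank is at least $\rho N-O(1)$, by Weyl's inequalities. Expanding $\Pi(H(\mathcal G')-\lambda I)y$ by (9) yields
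$$\|(u^Ty)\,\Pi z+(z^Ty)\,\Pi u\|\le2\delta+\delta+N^{-\zeta}\le4\delta.$$
So $z$ is within $4\delta$ of $\ker\Pi+\mathbb Ru$. This subspace has codimension at least $\rho N/2$ and is determined by $(\mathcal G',u,\lambda)$. The graph is therefore exposed for the lists of all such subspaces, and Lemma 1 applies. □

Next, we show that multiplication by $H$ moves energy to larger scales. The splitting into sparse and spread parts follows the usual approach to invertibility of random matrices [7, 14].

**Lemma 3.** *For every $a\in(0,1]$ there is $b>0$ such that the following holds w.h.p. For all $0\le i\le r-2$, all $y\in\mathbb R^N$ and all $f\in\mathcal F$ with $\|y\|,\|f\|\le N$,*
$$\Phi_{s_i}(y)\ge a\quad\Longrightarrow\quad\max\{\Phi_{s_{i+1}}(y),\ \Phi_{s_{i+1}}(Hy+f)\}\ge b.$$

*Proof.* Write $s=s_i$, $s'=s_{i+1}$ and $s''=\min\{sd,N\}$, so that $s''\ge N^{10\zeta}s'$. For a set $\mathcal J$ of at most $s'$ nodes, let
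$$\mathcal J^\circ=\Big\{l\notin\mathcal J:\Big|\sum_{j\notin\mathcal J}W_{lj}\Big|\le C_1\Big\}.$$
For a large constant $C_1$, the bound $\|W\|\le C$ implies $|\mathcal J^\circ|\ge N/2$.

Fix $\mathcal J$, a vector $w$ supported on $\mathcal J$ with $\Phi_s(w)\ge a/4$, and $f\in\mathcal F$. Condition on the node pairs disjoint from $\mathcal J$, which determine $\mathcal J^\circ$. The variables
$$\xi_l=\min\{(f-Ww)_l^2,\ 1/s''\},\qquad l\in\mathcal J^\circ,$$
are then independent. To bound their means, put
$$S(t)=\frac dN\sum_{j\in\mathcal J}\Big(1-\cos\frac{tw_j}{\nu_{lj}}\Big),\qquad \bar S=\frac dN\sum_{j\in\mathcal J}\min\Big\{\frac{s''w_j^2}{\nu_{lj}^2},1\Big\}\ge\frac{as''}{4B^2N}.$$
The last inequality uses $d/s''\ge1/s$. On $[0,\sqrt{s''}]$, the function $S$ is at most $2\bar S$ and has average at least $\bar S/7$.

Since $2p_{lj}(1-p_{lj})\ge d/N$, the characteristic function of $(f-Ww)_l$ has modulus at most $e^{-S(t)/2}$. For $0\le t\le\sqrt{s''}$, we also have $1-\cos tx\le2s''\min\{x^2,1/s''\}$. Consequently,
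$$2s''\,\mathbb E\xi_l\ge1-e^{-S(t)/2}\ge\frac{S(t)}{2\bar S}\,(1-e^{-\bar S}),$$
where the second step is concavity. Averaging over $t$ gives $\mathbb E\xi_l\ge ca/N$.

Since $s''\xi_l\in[0,1]$, Chernoff's bound shows that, when $|\mathcal J^\circ|\ge N/2$, we have $\sum_l\xi_l\ge ca$ except with probability $e^{-cas''}$. Take a union bound over $\mathcal J$ and over $1/N$-nets of the balls of radius $N$ for $w$ and $f$. There are only $e^{O(s'\log N)}=e^{o(s'')}$ choices. By the Lipschitz property, w.h.p.
$$\Phi_{s''}\big((f-Ww)_{\mathcal J^\circ}\big)\ge ca \tag{10}$$
for all $\mathcal J$ and all $w,f$ in these balls with $\Phi_s(w)\ge a/2$.

Remove from $\mathcal J^\circ$ the nodes $l$ with $|\sum_{j\in\mathcal J}W_{lj}|>1$. There are at most $\|W\|^2s'$ of them, so (10) loses only $O(s'/s'')=o(1)$. On the remaining set $\mathcal J'$, we have $|g_l|\le C_1+1$.

Now suppose that $\Phi_s(y)\ge a$ and $\Phi_{s'}(y)<b\le a/2$. Take $\mathcal J=\{j:y_j^2>1/s'\}$ and $w=Q_{\mathcal J}y$. Then $|\mathcal J|\le s'$, $\|y-w\|^2\le b$ and $\Phi_s(w)\ge a/2$. On $\mathcal J'$, the vector $Hy+f$ differs from $f-Ww$ by $(\theta\,\mathrm{diag}(g)-W)(y-w)$, whose restriction to $\mathcal J'$ has norm at most $C\sqrt b$. Therefore
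$$\sqrt{\Phi_{s'}(Hy+f)}\ge\sqrt{ca}-C\sqrt b\ge\sqrt b,$$
provided $b$ is a sufficiently small multiple of $a$. □

We can now prove the main result.

**Theorem 1.** *Assume (1), with a balanced model if $\theta=1$. There is $c=c(\alpha,\varepsilon,B,m,r)>0$ such that, w.h.p., for all admissible pairs $(K,\mathcal A)$ and all $K$-bandlimited signals $x$,*
$$\|x_{\mathcal A}\|^2\ge c\sum_{j\le K}\ell_j^{-\theta r}\,\tilde x_j^2. \tag{11}$$
*In particular, $\|x_{\mathcal A}\|^2\ge c\|x\|^2$ for the normalized Laplacian and the adjacency matrix, and $\|x_{\mathcal A}\|^2\ge c\,(\log eN)^{-r}\|x\|^2$ for the combinatorial Laplacian.*

*Proof.* Let $\rho=\varepsilon/8$ and $M=M(\rho)$. By Lemma 2, choose $\delta\in(0,1)$ so that, w.h.p., every interval of length $3\delta$ contains at most $\rho N$ eigenvalues of $H$. We work on the event that $\mathcal G$ is typical and satisfies the finitely many instances of Lemmas 2 and 3 used below. Their parameters are deterministic and do not depend on $N$.

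Let $c_1=\sqrt\varepsilon/20$. By (7), we can choose $\Lambda=C\ell_1^{\theta/2}\ge1$ with $\|H\|\le c_1\Lambda$. Define the weights
$$\pi_j=(1+\min\{|h_j|,\Lambda\})^{-2r}.$$
By (6) and (7), $\pi_j\ge c\,\ell_j^{-\theta r}$ for $j\le(1-\varepsilon)N$. It therefore suffices to exclude, for a small constant $\eta<\sqrt\varepsilon/2$, an admissible pair and a $K$-bandlimited $x$ with
$$\sum_{j\le K}\pi_j\tilde x_j^2=1,\qquad\|x_{\mathcal A}\|\le\eta. \tag{12}$$
Suppose that they exist, and note that $1\le\|x\|\le C(\log N)^{r/2}$. We will show that $\mathcal G$ is exposed. No constant below depends on $\eta$.

*Step 1: the signal is not carried by outlying eigenvalues.* We claim that
$$\sum_{j\le K:\ |h_j|\le\Lambda}\pi_j\tilde x_j^2\ge c_1^2. \tag{13}$$
Otherwise, write $x=x'+x''$, where $x'$ contains the components with $|h_j|\le\Lambda$. Then $\|x'\|\le c_1(1+\Lambda)^r$ and $\|x''\|\ge(1+\Lambda)^r/2$, so $\|x'\|\le2c_1\|x\|$. Also $x''=Ty$ for some $y$ with $\|y\|\le\|x\|/\Lambda$, so (5) gives $\mathrm{dist}(x'',\mathcal F)\le2c_1\|x\|$.

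Hence $\|x-f\|\le\sqrt\varepsilon\|x\|/5$ for some $f\in\mathcal F$. Admissibility gives $\|f_{\mathcal A}\|\ge\sqrt\varepsilon\|f\|$. Thus $\|x_{\mathcal A}\|\ge3\sqrt\varepsilon\|x\|/5>\eta$, a contradiction.

*Step 2: a resolvent of the signal correlates with a flat vector.* Let $\omega=\max\{h_K,-M\}$. Since $K\le(1-\varepsilon)N$, (6) gives $|\omega|\le M$. For $\mathrm{Re}\,\lambda>\omega$ and $0\le n\le r$, define
$$y(\lambda)=\sum_{j\le K}\frac{\tilde x_jv_j}{h_j-\lambda},\qquad y_n=\sum_{j\le K}\frac{\tilde x_jv_j}{(h_j-\omega-1)^n}.$$
Let $\mathcal D=\{\xi\in\mathbb C:\delta/2<\mathrm{Re}\,\xi<2M+1,\ |\mathrm{Im}\,\xi|<1\}$. For $\lambda\in\omega+\mathcal D$ and $j\le K$, the quantity $|h_j-\lambda|$ is within constant factors of $1+|h_j|$. By (12) and (13),
$$\|y_r\|\ge c,\qquad\|y^{(r)}(\lambda)\|\le C\quad(\lambda\in\omega+\mathcal D), \tag{14}$$
where $y^{(r)}$ is the $r$th derivative.

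We claim that for each $0\le i\le r-1$ there is $n\in\{r-i,\dots,r\}$ with $\Phi_{s_i}(y_n)\ge a_i$, where $a_i\in(0,1]$ is a constant. The case $i=0$ follows from (14). For the induction step, use $\|y_n\|\le\|x\|$ and (5) to write
$$y_{n-1}+(\omega+1)y_n=Ty_n=Hy_n+f+o(1),$$
with $f\in\mathcal F$, $\|f\|\le N$, and the error measured in Euclidean norm. By Lemma 3 and subadditivity, one of $y_n$ and $y_{n-1}$ has spread at least a constant $a_{i+1}$ at scale $s_{i+1}$. This proves the claim.

Thus $\Phi_{s_*}(y_n)\ge a_{r-1}$ for some $1\le n\le r$. If $\theta=1$, then $\mathbf 1$ is an eigenvector of $T$ with eigenvalue $-d_1/\sqrt d\le-\sqrt d$. In that case $|\mathbf 1^Ty_n|/\sqrt N=O(\|x\|/\sqrt d)=o(1)$. In all cases, (8) provides $u\in\mathcal U$ with
$$u^Ty_n\ge a_{r-1}/2. \tag{15}$$

*Step 3: the correlation persists at most frequencies above the band.* The function $t(\xi)=u^Ty(\omega+\xi)$ is analytic on $\mathcal D$. Since $t^{(n-1)}(1)=(n-1)!\,u^Ty_n$, the number $\mu=\max_{0\le i<r}|t^{(i)}(1)|$ is at least $a_{r-1}/2$. By (14), for a constant $C_2$, the function $t/\mu$ belongs to
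$$\mathcal C=\Big\{\varphi\text{ analytic on }\mathcal D:\ \sup_{\mathcal D}|\varphi^{(r)}|\le C_2,\ \max_{0\le i<r}|\varphi^{(i)}(1)|=1\Big\}.$$
This family does not depend on $N$ and does not contain zero. It is uniformly bounded by Taylor's formula, and so it is compact under locally uniform convergence by Montel's theorem.

Each $\varphi\in\mathcal C$ has finitely many zeros in $[\delta,2M]$. By Lemma 2, there is $\delta_\varphi>0$ such that, w.h.p., every translate of the $2\delta_\varphi$-neighborhood of these zeros contains at most $\rho N$ eigenvalues of $H$. On the part of $[\delta,2M]$ outside their open $\delta_\varphi$-neighborhood, $|\varphi|$ has a positive lower bound. Half that bound holds for all functions sufficiently close to $\varphi$.

Take a finite subcover of $\mathcal C$ by such neighborhoods. We obtain constants $c_2>0$ and $\delta'\in(0,\delta]$, and a union $\mathcal O$ of $O(1)$ intervals, such that
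$$|u^Ty(\lambda)|\ge c_2\qquad\text{for all }\lambda\in\Omega:=[\omega+\delta,M]\setminus\mathcal O, \tag{16}$$
and the $\delta'$-neighborhood of $\mathcal O$ contains at most $\rho N$ eigenvalues of $H$.

It follows that the $\delta'$-neighborhood of $\mathbb R\setminus\Omega$ contains at most $K+m+3\rho N$ eigenvalues of $H$. Indeed, at most $\rho N$ lie near $\mathcal O$, at most $\rho N$ lie outside $[-M+1,M-1]$, and at most $\rho N$ lie in $[\omega-\delta,\omega+2\delta]$. The others are below $h_K-\delta$, and (6) bounds their number by $K+m$.

*Step 4: decoding.* Divide $[-M,M)$ into $n_1=\lceil N^\zeta\rceil$ equal half-open intervals $I_l$ with midpoints $\lambda_l$. Call $l$ good if $\lambda_l\in\Omega$. For good $l$, let $t_l$ be $u^Ty(\lambda_l)$ rounded to a multiple of $1/N$, so that $c_2/2\le|t_l|\le N$. Put $t_l=0$ for the other indices.

Let $(z,\mathcal G')$ be any pair satisfying (9). Let $\Pi_l$ be the spectral projector of $H(\mathcal G')$ onto $I_l$, and define
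$$\Pi=\sum_{l\text{ good}}\Pi_l,\qquad Y=\sum_{l\text{ good}}t_l^{-1}\Pi_l.$$
Then $\|Y\|\le2/c_2$. Every point outside the good intervals is within $o(1)$ of $\mathbb R\setminus\Omega$, which is a union of $O(1)$ intervals. Also, $H(\mathcal G')-H$ is a matrix of rank at most two plus a matrix of norm $o(1)$. Weyl's inequalities and Step 3 therefore give
$$\dim\ker\Pi\le K+3\rho N+O(1)\le K+\varepsilon N/2. \tag{17}$$

For good $l$, we have $(T-\lambda_lI)y(\lambda_l)=x$ and $\|y(\lambda_l)\|\le\|x\|/\delta$. By (5) and (9),
$$(H(\mathcal G')-\lambda_lI)\,y(\lambda_l)=x+t_lz+f_l+O(N^{-\zeta}\|x\|),\qquad f_l\in\mathcal F+\mathbb Ru.$$
Apply $\Pi_l$. The left side becomes $O(N^{-\zeta}\|x\|)$, because $I_l$ has length $O(N^{-\zeta})$. Hence
$$\Pi_lz=-t_l^{-1}\Pi_lx-t_l^{-1}\Pi_lf_l+O(N^{-\zeta}\|x\|).$$
The errors lie in the mutually orthogonal ranges of the $\Pi_l$, so their sum has norm $O(\sqrt{n_1}\,N^{-\zeta}\|x\|)=o(1)$. Sum over good $l$ and use $\|x_{\mathcal A}\|\le\eta$. We find that $z$ is within $2\eta/c_2+o(1)$ of the subspace
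$$Z=\ker\Pi+Y(\ker Q_{\mathcal A})+\sum_l\Pi_l(\mathcal F+\mathbb Ru).$$
By (17) and admissibility,
$$\dim Z\le(K+\varepsilon N/2)+(N-|\mathcal A|)+(m+1)n_1\le(1-\rho)N.$$

Given $\mathcal G'$, the subspace $Z$ is determined by $u$, $\mathcal A$ and the numbers $t_l$. These take at most
$$e^{5N}\,2^N\,(2N^2+1)^{n_1}\le e^{7N}$$
values. Let $\mathcal Z(\mathcal G')$ list all subspaces of this form that have codimension at least $\rho N$. This list does not depend on $\mathcal G$ or $x$. If $\eta\le c_2\eta_0(\rho)/4$, then $\mathcal G$ is exposed. By Lemma 1, a typical graph is exposed with probability at most $e^{-N}$, which completes the proof. □

**Corollary 1.** *Under the assumptions of Theorem 1, the following holds w.h.p. for all $K$ and $\tau$. Let $\mathcal S$ be any set of at least $K+\tau+\varepsilon N$ nodes, with at least $\tau+\varepsilon N$ in each community. After any $\tau$ erasures, the surviving set $\mathcal A$ determines every $K$-bandlimited signal, and at every SNR*
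$$\mathrm{MSE}(\mathcal A)\le C\sigma_n^2K\,\ell_K^{\theta r}.$$

*Proof.* The pair $(K,\mathcal A)$ is admissible, so $\Gamma_{\mathcal A}\succeq c\,\mathrm{diag}(\ell_j^{-\theta r})$. By (2), the MSE is at most $\sigma_n^2\,\mathrm{tr}\,\Gamma_{\mathcal A}^{-1}\le C\sigma_n^2\sum_{j\le K}\ell_j^{\theta r}$. Since $\ell_j=\ell_K+\log(K/j)$, the sum is at most $CK\ell_K^{\theta r}$. □

With fewer than $K+\tau$ samples, some nonzero $K$-bandlimited signal vanishes on the survivors. The sample count in Corollary 1 is therefore optimal up to the arbitrarily small fraction $\varepsilon$ of the nodes.

## 4. PERFORMANCE EVALUATIONS

We now evaluate (3) for Erdős–Rényi graphs. The limiting spectrum of $\Gamma_{\mathcal A}$ alone does not determine the error at high SNR, since one very small eigenvalue could dominate (2). Theorem 1 excludes this.

**Theorem 2.** *Consider an Erdős–Rényi graph with $N^\alpha\le d\le N/2$, and the normalized Laplacian or the adjacency matrix. Let $E(K,n,\gamma)$ be the positive root of*
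$$(1+\gamma)E^2+\big(\gamma(n-K)+N-2K\big)E=K(N-K). \tag{18}$$
*W.h.p., uniformly over all $K\ge\varepsilon N$, all $\mathcal A$ with $|\mathcal A|\ge K+\varepsilon N$, and all $\gamma>0$,*
$$\mathrm{MSE}(\mathcal A)=(1+o(1))\,\sigma_x^2\,E(K,|\mathcal A|,\gamma).$$
*Consequently, if $K\ge\varepsilon N$ and $K+\tau+\varepsilon N\le k\le N$, then $\mathrm{MSE}^*(k,\tau)=(1+o(1))\sigma_x^2E(K,k-\tau,\gamma)$, and every set of $k$ nodes is asymptotically optimal.*

*Proof.* Put $X=-W/\sqrt{1-p}$, whose off-diagonal entries have variance $1/N$. For a monomial $F$ in two noncommuting variables, let $\phi_F(a)$ be its trace at a standard semicircular element and a free projection of trace $a$. We first show that
$$\max_{\mathcal A\subseteq\mathcal V}\big|N^{-1}\mathrm{tr}\,F(X,Q_{\mathcal A})-\phi_F(|\mathcal A|/N)\big|\to0\quad\text{in probability}. \tag{19}$$

For a deterministic sequence of sets, this is the asymptotic freeness of Wigner and diagonal matrices [17, Section 5.4]. The usual moment proof applies whenever $d\to\infty$, because $\mathbb E|X_{ij}|^n=o(1/N)$ for $n\ge3$. Only closed walks that traverse each edge of a tree exactly twice contribute in the limit, as in the Gaussian case, and the variance is $O(1/N)$.

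To make the convergence uniform, we use a convexity argument in the spirit of Meckes and Szarek [18]. On the convex set of symmetric matrices with norm at most $C$, the function $N^{-1}\mathrm{tr}\,F(\cdot,Q_{\mathcal A})$ has gradient $O(N^{-1/2})$ and Hessian $O(N^{-1})$ with respect to the Frobenius norm. Adding $C'N^{-1}\mathrm{tr}\,X^2$, for a large constant $C'$, makes it convex there. The supremum of its tangent planes then extends it to a convex $O(N^{-1/2})$-Lipschitz function on all symmetric matrices.

The independent entries of $X$ range over intervals of length $O(d^{-1/2})$. By Talagrand's inequality for convex Lipschitz functions [19], the extension deviates from its median by more than $t$ with probability at most $4e^{-ct^2Nd}$. Now $\|X\|\le C$ w.h.p., and $N^{-1}\mathrm{tr}\,X^2\to1$ in probability. So the median is $\phi_F(|\mathcal A|/N)+C'+o(1)$, uniformly in $\mathcal A$. A union bound over the $2^N$ sets proves (19).

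By a diagonal argument, there are events of probability tending to one on which the graph is typical, (11) holds, and the convergence in (19) holds for every $F$. Take any sequence of graphs in these events, and any allowed $K,\mathcal A,\gamma$. It suffices to treat subsequences along which
$$K/N\to\kappa,\qquad|\mathcal A|/N\to a\ge\kappa+\varepsilon,\qquad\gamma/(1+\gamma)\to\beta\in[0,1].$$

By (4), $T'=T/\sqrt{1-p}$ differs from $X$ by a rank-one matrix and a matrix of norm $o(1)$. Hence its spectral distribution tends to the semicircle law. Also, $\|\chi(T')-\chi(X)\|_F^2=o(N)$ for every continuous $\chi$ vanishing at infinity. This holds for resolvents by the resolvent identity, and in general by the Stone–Weierstrass theorem.

The semicircle law has no atoms. We can therefore approximate $V_KV_K^T$ arbitrarily well, in the norm $N^{-1/2}\|\cdot\|_F$, by bounded continuous functions of $T'$, and then by polynomials in $X$. By (19), the pair $(V_KV_K^T,Q_{\mathcal A})$ converges in moments to a pair of free projections with traces $\kappa$ and $a$. In particular, the spectral distribution of $\Gamma_{\mathcal A}$ converges to a law $\nu$ determined by $\kappa$ and $a$.

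A projection of trace $a$ has $S$-transform $(1+z)/(a+z)$, and $S$-transforms multiply for free elements [20]. Thus $\psi(w)=\kappa\int\frac{ws}{1-ws}\,d\nu(s)$ satisfies
$$w\,(a+\psi)(\kappa+\psi)=\psi\,(1+\psi),$$
first near $w=0$ and then, by analyticity, for all $w<0$. For fixed $\gamma_0>0$, put $e_0=\kappa\int(1+\gamma_0s)^{-1}d\nu(s)$. Then $\psi(-\gamma_0)=e_0-\kappa$, and so
$$\gamma_0e_0(a-\kappa+e_0)=(\kappa-e_0)(1-\kappa+e_0).$$
Equivalently, with $\beta_0=\gamma_0/(1+\gamma_0)$, the integral $J(\beta_0)=\int(1-\beta_0+\beta_0s)^{-1}d\nu(s)$ is the positive root of
$$\kappa(1-\beta_0)J^2+\big(\beta_0(a-\kappa)+(1-\beta_0)(1-2\kappa)\big)J=1-\kappa. \tag{20}$$

By Theorem 1, the spectra of all the $\Gamma_{\mathcal A}$, and the support of $\nu$, lie in $[c,1]$. Hence (20) extends by continuity to $\beta_0\in[0,1]$, and
$$\frac{1+\gamma}K\,\mathrm{tr}(I+\gamma\Gamma_{\mathcal A})^{-1}\to J(\beta)\ge1.$$
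On the other hand, (18) says that $(1+\gamma)E/K$ is the positive root of (20) with parameters $K/N$, $|\mathcal A|/N$ and $\gamma/(1+\gamma)$. This root is continuous on the parameter range, including at $\beta_0=1$, because $a-\kappa\ge\varepsilon$. It therefore also tends to $J(\beta)$, which proves the theorem. □

As $\gamma\to\infty$, (18) gives $\gamma E\to K(N-K)/(n-K)$, which is the high-SNR formula of Section 1. The next result shows that the two restrictions on constant stability in Theorem 1 are necessary.

**Proposition 1.** *Consider an Erdős–Rényi graph with $p\le1/2$, and let $K\ge\varepsilon N$. In each of the following cases, w.h.p. there are a set $\mathcal J$ and a nonzero $K$-bandlimited signal $x$ with $\|x_{\mathcal V\setminus\mathcal J}\|^2\le\eta\|x\|^2$.*

*(i) For the normalized Laplacian or the adjacency matrix, with $\log^2N\le d\le N^{o(1)}$, one can take any fixed $\eta>0$ and $|\mathcal J|\le N^{o(1)}$.*

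*(ii) For the combinatorial Laplacian, with $d\ge N^\alpha$, one can take $\eta=C/\log N$ and $|\mathcal J|=1$.*

*Proof.* The bandlimited spaces are nested, so we may take $K=\lceil\varepsilon N\rceil$. Put $\Pi=V_KV_K^T$. It suffices to find a nonzero $w$ supported on $\mathcal J$ with $\|w-\Pi w\|^2\le\eta\|\Pi w\|^2$, since $x=\Pi w$ then has the required property.

(i) For $d\ge\log^2N$, we still have, w.h.p., $\|W\|\le C$, $R=I+o(1)$ and the semicircle law used above. Since $\bar P\succeq0$, (4) also gives $h_N\le C$. Thus, for constants $M,\delta>0$,
$$h_N\le M,\qquad-M\le h_{\lfloor K/2\rfloor}\le h_{K+1}-\delta.$$
For $Y=(MI-T)^n$, it follows that
$$\frac{\|(I-\Pi)Y\|_F^2}{\|\Pi Y\|_F^2}\le\frac3\varepsilon\Big(1-\frac\delta{2M}\Big)^{2n}.$$
For a large constant $n$ this is at most $\eta$, so some column $w$ of $Y$ has the desired property. That column is supported on a ball of radius $n$, which has at most $(3d)^n=N^{o(1)}$ nodes.

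(ii) W.h.p., some node $i$ has degree at most $d-c\sqrt{d\log N}$ [21, Chapter 3]. Then $T_{ii}\le-c\sqrt{\log N}$, while $\|(T-T_{ii}I)e_i\|=\sqrt{D_{ii}/d}\le1$. By (6) and (7), $h_{K+1}\ge-C$. Hence $\|(I-\Pi)e_i\|\le C/\sqrt{\log N}$, and we take $w=e_i$. □

In both cases, erasing the samples in $\mathcal J$ prevents constant stability, even if every node was selected.

## 5. CONCLUSION

On Erdős–Rényi graphs of polynomial degree and edge probability at most $1/2$, any $K+\tau+\varepsilon N$ samples withstand any $\tau$ erasures with high probability. The noise amplification is constant for the normalized Laplacian and the adjacency matrix, and at most polylogarithmic for the combinatorial Laplacian. For the first two operators and bandwidth proportional to $N$, the optimal robust MSE above this threshold is given asymptotically by a quadratic equation.

The constant in Theorem 1 is not explicit, and we do not claim that the exponent $r$ is optimal. The results also do not cover a surplus $k-\tau-K$ of order $o(N)$, which includes the case of a fixed number of samples.
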